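\documentclass[a4paper,10pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZB}{Z_{\mathrm{Bethe}}}
\newcommand{\ZA}{Z_{\mathrm{AB}}}
\newcommand{\FB}{F_{\mathrm{Bethe}}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\off}{\mathrm{off}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Asymptotic Exactness of the Zeta-Corrected Bethe Approximation\\ on Sparse Random Factor Graphs\\ with Convex Bethe Free Energy and Smoothed Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
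\maketitle

\begin{abstract}
Mori and Tanaka proposed to multiply the Bethe approximation of a partition function by the square root of the edge zeta function, and left the justification for large sparse factor graphs open.
In this paper, the justification is given for random factor graphs with bounded degrees, a finite alphabet and factors bounded away from zero and infinity.
It is assumed that the Bethe free energy is uniformly convex and that the external fields contain a fixed, arbitrarily small amount of Laplace-type noise.
On graphs with $N$ variables and girth at least $L$, where $6\le L\le c\log N$, the expected error in $\log Z$ is then at most $Ce^{-cL}$, independently of $N$.
Hence $Z$ itself is obtained up to a factor $1+o(1)$ when the girth diverges, however slowly.
The result covers Ising spin glasses and antiferromagnets of large degree $d$ with couplings $\beta/\sqrt d$, $\beta<1/2$, far beyond the uniqueness threshold.
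For such antiferromagnets in weak random fields, the error of the uncorrected Bethe approximation is shown to be unbounded as the girth grows.
\end{abstract}

\begin{center}Keywords\end{center}
{\small Bethe approximation, edge zeta function, random factor graph, loop calculus, stochastic localization, switching.}

\section{Introduction}
For a sparse factor graph with $N$ variables, the Bethe approximation is usually justified by an estimate $\log Z=\log\ZB+o(N)$ \cite{DMS,CP}, which leaves a subexponential factor of $Z$ undetermined.
From Vontobel's description of $\ZB$ by graph covers \cite{Von}, Mori and Tanaka \cite{MT} derived the asymptotic Bethe approximation of order one,
\[
\ZA:=\ZB\sqrt{\zeta},
\]
where $\zeta$ is the edge zeta function weighted by the Bethe correlation matrices.
They showed that it improves on $\ZB$ for a fixed graph when the loop weights tend to zero, and posed its justification for large sparse graphs as an open problem.

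In this paper, it is proved that
\[
\E\Big[\bm 1\{\text{the Bethe free energy is uniformly convex}\}\,\big|\log Z-\log \ZA\big|\Big]\le Ce^{-cL}
\]
for a uniformly random factor graph with given bounded degrees and girth at least $L$, where $6\le L\le c\log N$ (Theorem~\ref{thm:main}).
The factors are arbitrary functions bounded above and below, and the fields have a log-Lipschitz density.
Nothing is assumed about the true Gibbs measure, and the loop series need not converge absolutely.
It is also shown that the factor $\sqrt\zeta$ cannot be omitted (Theorem~\ref{thm:need}).

Estimates of this precision on sparse random graphs are known from small subgraph conditioning \cite{CEJKK}, recently throughout the replica symmetric phase of the hard-core and antiferromagnetic Potts models \cite{CWZ}.
That method compares $Z$ with its expectation and relies on a homogeneous fixed point of belief propagation (BP).
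With random fields, $\log Z$ typically fluctuates on the scale $\sqrt N$, and the fixed point depends on the whole instance.
Convergent loop expansions are available for codes at high noise \cite{MV}, and the order-one term of the averaged free energy has been predicted by the replica method \cite{LMPRR}.

The proof has three parts.
First, $\log(Z/\ZA)$ is bounded by a time integral of the failure of $\ZA$ to be affine in each weight of each variable.
This is a form of stochastic localization \cite{Eld}, which has been combined with the TAP free energy and its corrections for dense spin glasses \cite{EMS,HMP,DLSS}.
Second, the factor $\sqrt\zeta$ is shown to cancel all one-loop terms of this failure.
Third, the remaining terms are bounded by switching edges \cite{MWW} while all beliefs are kept fixed.
The last step changes variables from fields to beliefs, as in Kac--Rice computations \cite{FMM}.

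\section{Factor graph ensemble and the Bethe free energy}
Fix $q\ge2$, $\Delta\ge2$ and $\kappa>0$, and let $\mathcal X=\{0,\dots,q-1\}$.
The positive constants $C,c$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $q,\Delta,\kappa$ and may change from line to line.
The Euclidean (Frobenius) norm is denoted by $|\cdot|$ and the operator norm by $\|\cdot\|$.

\subsection{The ensemble}
We are given $N$ variable nodes and some factor nodes, each with between $1$ and $\Delta$ half-edges.
Every half-edge has a type.
For each type, the variable side and the factor side have the same number of half-edges, and this number is at least $N/\Delta$.
A factor node $a$ of degree $d_a$ carries a function $f_a:\mathcal X^{d_a}\to[\Delta^{-1},\Delta]$.
Let $\mathcal G_L$ be the set of type-preserving perfect matchings between the two sides whose bipartite graph has girth at least $L$.
One type gives the configuration model.
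One type for each edge of a fixed base graph gives its random covers.

Let $\iota(x):=(\delta(x,z))_{z\ne0}\in\mathbb R^{q-1}$.
For $G\in\mathcal G_L$ and fields $h=(h_i)\in\mathbb R^{N(q-1)}$, the partition function is
\[
Z(h):=\sum_{\bm x\in\mathcal X^N}\prod_i e^{h_i\cdot\iota(x_i)}\prod_a f_a(\bm x_{\partial a}).
\]

\begin{definition}[Smoothed field]
A random field $h$ is \emph{smoothed} if it is independent of $G$ and has a positive density $p$ with $|\log p(h)-\log p(h')|\le\Delta\|h-h'\|_1$.
\end{definition}
Any field independent of $G$ becomes smoothed after independent Laplace noise of scale $1/\Delta$ is added to each coordinate.

For convenience, an additional factor node of degree one with $f\equiv1$, called a \emph{leaf}, is attached to each variable by an edge of a new type.
This changes none of $Z$, $\ZB$ and $\zeta$.
The leaves are matched uniformly, so their edges are treated like all the others.

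\subsection{The Bethe free energy}
For strictly positive beliefs $b=(b_i)$, let
\[
\eta_i:=\langle\iota\rangle_{b_i},\qquad \theta_i:=\big(\log(b_i(z)/b_i(0))\big)_{z\ne0},\qquad \Sigma_i:=\mathrm{Var}_{b_i}[\iota].
\]
Let $b_a$ minimize $\sum b_a\log(b_a/f_a)$ among the distributions with marginals $(b_i)_{i\in\partial a}$.
It has the form $b_a=g_a\prod_{i\in\partial a}b_i$ with $g_a=f_a\prod_{i\in\partial a}e^{-p_{ia}(x_i)}$, where
\begin{equation}\label{eq:marg}
\sum_{\bm x_{\partial a\setminus i}}g_a(\bm x_{\partial a})\prod_{j\in\partial a\setminus i}b_j(x_j)=1\qquad\text{for all }i\in\partial a,\ x_i\in\mathcal X .
\end{equation}
Solving \eqref{eq:marg} for $e^{p_{ia}}$ shows that the oscillation of $p_{ia}$ is at most $2\log\Delta$.
Since $g_a$ has mean one under $\prod b_i$, it follows that $g_a\asymp1$ uniformly in $b$.

With the factor beliefs eliminated, the Bethe free energy is $\FB(\eta)-h\cdot\eta$, where
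\[
\FB(\eta):=\sum_i\langle\log b_i\rangle_{b_i}+\sum_a\langle\log(g_a/f_a)\rangle_{b_a}.
\]
Its minimum is $-\log\ZB(h)$.
Let $\Omega_a$ be the covariance matrix of $(\iota(X_i))_{i\in\partial a}$ under $b_a$.
Let $\Sigma_a$ and $\Sigma$ be the block diagonal matrices formed by the $\Sigma_i$ for $i\in\partial a$ and for all $i$, respectively.
By Legendre duality,
\begin{equation}\label{eq:grad}
\nabla_i\FB=\theta_i-\sum_{a\in\partial i}\big(p_{ia}(z)-p_{ia}(0)\big)_{z\ne0},\qquad
H:=\nabla^2\FB=\Sigma^{-1}+\sum_a(\Omega_a^{-1}-\Sigma_a^{-1}).
\end{equation}
Thus $\nabla_i\FB-\theta_i$ is bounded, and it depends only on the beliefs within distance two of $i$.

\begin{definition}[Uniform convexity]
A factor graph is \emph{$\kappa$-convex} if $H\succeq\kappa I$ for all $b$.
\end{definition}
This condition does not involve $h$.
If $H\succ0$ everywhere, the map $\theta\mapsto\nabla\FB$ is a diffeomorphism of $\mathbb R^{N(q-1)}$.
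Indeed, it is injective by convexity, and it is surjective because it is a bounded perturbation of the identity.
The solution of $\nabla\FB=h$ is the unique BP fixed point, and it satisfies
\begin{equation}\label{eq:repar}
\prod_i e^{h_i\cdot\iota(x_i)}\prod_a f_a(\bm x_{\partial a})=\ZB\prod_i b_i(x_i)\prod_a g_a(\bm x_{\partial a}).
\end{equation}

\section{Edge zeta function and the propagator}
\subsection{The propagator}
The following coordinates are those of the non-binary version \cite{MT,Mori} of the loop calculus \cite{CC}.
Half-edges are denoted by $k,l,m$, and the partner of $k$ by $\bar k$.
We write $k\in v$ if $k$ belongs to the node $v$, and $i(k)$ for the variable on the edge of $k$.
Each half-edge carries a vector $\xi_k\in\mathbb R^{q-1}$.
With $\phi_i:=\iota-\eta_i$ and $\chi(x):=(\delta(x,z)-\delta(x,0))_{z\ne0}$, define
\[
T_i(\xi):=\sum_x b_i(x)\prod_{k\in i}\big(1+\xi_k\cdot\phi_i(x)\big),\qquad
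T_a(\xi):=\sum_{\bm x_{\partial a}}g_a(\bm x_{\partial a})\prod_{k\in a}\big(b_{i(k)}(x_{i(k)})+\xi_k\cdot\chi(x_{i(k)})\big).
\]
Each $T_v$ is affine in each $\xi_k$ and has bounded coefficients.
Its constant term is one, and by \eqref{eq:marg} it has no linear term.

Let $U$ and $\tau$ be the second and third derivatives of $\sum_vT_v$ at $0$.
Their nonzero entries have indices on \emph{distinct} half-edges of a single node.
At a variable $i$ one has $U_{kl}=\Sigma_i$ for $k\ne l$, and at a factor $a$ one has $\Omega_a=\Sigma_a+\Sigma_aU_a\Sigma_a$.
Let $\PP$ be the matrix which exchanges $k$ and $\bar k$, and let $\Pi$ be the projection onto the half-edges of the leaves.
Define the symmetric matrices
\[
A:=\PP-U,\qquad R:=A^{-1},\qquad Q:=R\Pi R .
\]
We call $R$ the \emph{propagator}.
The block rows of $R$ and of the identity are denoted by $R_k$ and $\bm 1_k$.
From $\PP R=I+UR$,
\begin{equation}\label{eq:row}
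R_k=\bm 1_{\bar k}+\sum_{m}U_{\bar km}R_m ,
\end{equation}
where $m$ runs over the other half-edges at the node of $\bar k$.

The edge zeta function of \cite{MT} is $\zeta=\det(I-\PP U)^{-1}$.
This is Bass's formula, since two steps of $\PP U$ are conjugate to the matrix of Bethe correlations.

\begin{lemma}[Watanabe--Fukumizu formula \cite{WF,Wat}]\label{lem:WF}
It holds that $\zeta^{-1}=\det(H\Sigma)\prod_a\det(I+U_a\Sigma_a)$.
\end{lemma}
This is the usual formula after a Schur complement in the factor beliefs.
Since $g_a\asymp1$, one has $\Omega_a\succeq c\Sigma_a$.
Hence $\det(I+U_a\Sigma_a)\asymp1$, and $(I+U_a\Sigma_a)^{-1}$ is bounded.
Moreover,
\begin{equation}\label{eq:H}
H=\Sigma^{-1}-\sum_a(I+U_a\Sigma_a)^{-1}U_a .
\end{equation}

A factor graph is called \emph{$K$-stable} if $R$ exists and $\|R\|\le K$ for all $b$.

\begin{lemma}\label{lem:stable}
A $\kappa$-convex graph is $K$-stable for some $K=K(q,\Delta,\kappa)$.
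Conversely, a stable graph has $H\succ0$ and $\zeta>0$ for all $b$.
\end{lemma}
\begin{proof}
Let $A\xi=j$.
Denote by $\xi^V_e$ and $\xi^F_e$ the components at the two ends of an edge $e$, and put $z_i:=\Sigma_i\sum_{e\ni i}\xi^V_e$.
The equations at the variables give $\xi^F_e=z_i-\Sigma_i\xi^V_e+j^V_e$.
The equations at a factor $a$ then give $(I+U_a\Sigma_a)\xi^V_a=U_az+U_aj^V+j^F$.
Solving for $\xi^V$ and summing over $e\ni i$, one obtains $|Hz|\le C|j|$ from \eqref{eq:H}.
Hence $z$, $\xi^V$ and $\xi^F$ have norms $O(|j|)$.

Conversely, $H$ is never singular by Lemma~\ref{lem:WF}, and it is positive definite by \eqref{eq:H} when all $\Sigma_i$ are small.
\end{proof}
Only two stability constants are used below, and both depend only on $q,\Delta,\kappa$.

\subsection{Locality of the propagator}
Let $\nu^2:=N^{-1}\sum_i|\Sigma_i|$.
A matrix has \emph{range} $r$ if its blocks vanish between nodes at distance greater than $r$.

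\begin{lemma}\label{lem:decay}
On a stable graph, for $r\ge4$, each of $R$ and $Q$ is the sum of a matrix of range $r$ and a matrix $Y$ with $\|Y\|\le Ce^{-cr}$ and $|Y|\le Ce^{-cr}\nu\sqrt N$.
\end{lemma}
\begin{proof}
Split $U=U^V+U^F$ into variable and factor blocks.
The matrix $R^0:=(\PP-U^F)^{-1}=\PP+\PP U^F\PP$ has range two, and
\begin{equation}\label{eq:R0}
R=R^0+R^0U^VR,\qquad |U^V|\le C\nu\sqrt N .
\end{equation}
As in \cite{DeMS}, expand the last $R$ as $C^{-2}A\sum_{n\ge0}(I-C^{-2}A^2)^n$.
This series converges geometrically, and truncating it proves the claim for $R$.
The claim for $Q$ follows by multiplication.
\end{proof}

\begin{lemma}[Pinning]\label{lem:pin}
Let $G$ be $K$-stable, and let $S$ be the set of half-edges of a set $W$ of nodes.
Let the beliefs of the variables at distance at least $r$ from $W$ tend to point masses, and let $U^\circ,A^\circ,R^\circ$ be subsequential limits.
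Then $\|R^\circ\|\le K$, Lemma~\ref{lem:decay} holds for $R^\circ$, and $\|(R-R^\circ)_{SS}\|\le Ce^{-cr}$.

If the nodes within distance $r$ of $W$ induce a forest, then $\PP U^\circ$ is nilpotent.
In that case, $R^\circ_{kl}$ is a sum over the non-backtracking walks which start by leaving through $k$, end by entering through $l$, and cross no pinned variable.
\end{lemma}
\begin{proof}
One has $R-R^\circ=R(U-U^\circ)R^\circ$, and $U-U^\circ$ is supported at distance at least $r-1$ from $W$.
So the estimate follows from Lemma~\ref{lem:decay}.
Since $U^\circ$ vanishes at the pinned variables, in the forest case $R^\circ=\sum_n(\PP U^\circ)^n\PP$ is a finite sum.
\end{proof}

\section{Characterization of the error using the loop calculus}
In this section, $G$ is a fixed stable graph of girth at least six, and $X:=\ZA/Z$.

\subsection{Interpolation}
Let $o$ run over the $N(q-1)$ coordinates of $h$, and put
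\[
\mathcal L:=\sum_o(\partial_{h_o}^2-\partial_{h_o}),\qquad \Res:=\mathcal L\ZA/\ZA .
\]
In the weights $w_o=e^{h_o}$, the operator is $\sum_ow_o^2\partial_{w_o}^2$.
Since $Z$ is affine in each $w_o$, one has $\mathcal LZ=0$.

Let $h$ be smoothed.
Let $y$ be independent of $h$, with independent $\mathcal N(-t/2,t)$ coordinates and density $\varphi_t$.
For $\lambda\in\{-1,0,1\}$, define
\[
M_t:=\E_{h,y}\Big[\frac{Z(h+y)}{Z(h)}X(h+y)^\lambda\Big].
\]
Let $\langle\cdot\rangle_{G,t}$ be the expectation under the law of $(h,y)$ tilted by this integrand and normalized.
Inside it, $b$ denotes the BP fixed point for the field $h+y$.

Use $(\theta,y)$ as coordinates, so that $h=\nabla\FB-y$.
Evaluating \eqref{eq:repar} at $\bm x=\bm 0$, and summing it over $\bm x$, gives
\[
\ZB=\prod_ie^{\psi(\theta_i)}\prod_a\frac{f_a(\bm 0)}{g_a(\bm 0)},\qquad
\frac{Z(h+y)}{\ZB}=\mathcal Z:=\sum_{\bm x}\prod_ib_i\prod_ag_a,
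\]
where $e^{\psi(\theta_i)}=\sum_xe^{\theta_i\cdot\iota(x)}$.
Hence the tilted density of $(\theta,y)$ is proportional to
\begin{equation}\label{eq:dens}
\varphi_t(y)\prod_ie^{\psi(\theta_i)}\cdot\Xi,\qquad
\Xi:=\frac{p(h)}{Z(h)}\,\mathcal Z^{1-\lambda}\zeta^{\lambda/2}\det(H\Sigma)\prod_a\frac{f_a(\bm 0)}{g_a(\bm 0)} .
\end{equation}
For $t=0$, the variable $y$ is simply omitted.

\begin{lemma}\label{lem:bd}
The function $\Xi$ changes by a bounded factor under each of the following moves.
\begin{enumerate}
\item[(a)] One $y_i$ is changed arbitrarily, with $\theta-y$ and the other $y_j$ fixed.
\item[(b)] Two edges exchange their factor ends, with $\theta$ and $y$ fixed, and both graphs are stable.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:grad}, only $O(1)$ coordinates of $h=(\theta-y)+(\nabla\FB-\theta)$ change, each by $O(1)$.
This controls $p(h)$ and $Z(h)$, the factors $f_a$ being bounded above and below.
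Only $O(1)$ of the functions $g_a\asymp1$ change.
After these are replaced by $1$, the sum $\mathcal Z$ is the same before and after the move.
The matrix $A$ changes by a bounded matrix of bounded rank, and both inverses are bounded.
This controls $\zeta$, and then $\det(H\Sigma)$ by Lemma~\ref{lem:WF}.
\end{proof}

\begin{lemma}\label{lem:interp}
For every $i$, $\langle|\Sigma_i|\rangle_{G,t}\le Ce^{-t/8}$.
For $\lambda=\pm1$,
\[
\log\E_h[X(h)^\lambda]\le\frac12\int_0^\infty\langle|\Res|\rangle_{G,t}\,dt .
\]
\end{lemma}
\begin{proof}
Condition on $\theta^0:=\theta-y$ and on $(y_j)_{j\ne i}$.
By Lemma~\ref{lem:bd}(a), the density of $y_i$ is within a constant factor of the probability density $\varphi_t(y_i)e^{\psi(\theta^0_i+y_i)-\psi(\theta^0_i)}$.
One has $|\Sigma_i|\le C\sum_{x\ne x'}\sqrt{b_i(x)b_i(x')}$, and $\E e^{y_o/2}=e^{-t/8}$ before tilting.
The first claim follows.

For fixed $N$, the function $\log X$ is bounded, and so are the derivatives $\partial_{h_o}\log\ZA$ and $\partial_{h_o}^2\log\ZA$ (they are computed in the proof of Lemma~\ref{lem:cancel}).
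So $M_t$ can be differentiated in $t$, with generator $\mathcal L/2$.
From
\[
\frac{\mathcal L(ZX^\lambda)}{ZX^\lambda}=\lambda\Res+\lambda(\lambda-1)|\nabla\log X|^2\ge-|\Res|
\]
one obtains $\frac{d}{dt}\log M_t\ge-\frac12\langle|\Res|\rangle_{G,t}$.

When $\max_i|\Sigma_i|\to0$, the product of the $b_i$ concentrates on one configuration, at which every $g_a$ tends to $1$.
Also $U^V\to0$.
Hence $\mathcal Z\to1$, $\zeta\to1$ and $X\to1$.
By the first claim, $1/M_t=\langle X^{-\lambda}\rangle_{G,t}\to1$ as $t\to\infty$.
Since $M_0=\E_h[X^\lambda]$, the second claim follows.
\end{proof}

\subsection{Cancellation of the one-loop terms}
For vectors or block rows $x,x'$, let $|x\odot x'|^2:=\sum_w|x_w|^2|x'_w|^2$, where $x_w$ is the restriction to the node $w$.
Then $|x\odot x'|\le|x||x'|$ and $|\tau[x,x',\cdot]|\le C|x\odot x'|$.
For a node $v$, let $\gamma_v:=|R_{vv}|$ and
\[
\gamma^{\off}_v:=\max|R_{kl}|,\quad \gamma^Q_v:=\max|Q_{kl}|,\quad \gamma^\odot_v:=\max|R_k\odot R_l|,\quad
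\Theta_v:=\max|\tau[R_k,R_l,Q_m]|,
\]
where the maxima are over \emph{distinct} half-edges of $v$.
All these quantities vanish on a tree.
Informally, each $\gamma$ contains one loop and $\Theta_v$ contains two.

\begin{lemma}\label{lem:cancel}
It holds that $|\Res|\le C\sum_v\big(\gamma_v^2+(\gamma^Q_v)^2+\Theta_v\big)$.
\end{lemma}
\begin{proof}
Fix $o=(i,z)$, and identify it with the coordinate $z$ of the half-edge of the leaf of $i$.
Replace the function of this leaf by $1+s\phi_{i,z}$, and let primes denote derivatives at $s=0$.
Multiplying $w_o$ by $1+s$ amounts to inserting
\[
1+s\iota_z=(1+s\eta_{i,z})\Big(1+\frac{s}{1+s\eta_{i,z}}\phi_{i,z}\Big).
\]
Since $\ZA$ is homogeneous of degree one in each factor, it follows that $w_o^2\partial_{w_o}^2\ZA=\ZA''$.

Parametrize the messages on an edge $(i,a)$, with $k\in i$, by $m_{a\to i}\propto e^{p_{ia}}(1+\xi_k\cdot\phi_i)$ and $m_{i\to a}\propto e^{-p_{ia}}(b_i+\xi_{\bar k}\cdot\chi)$.
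Up to a constant, the message form of $\log\ZB$ becomes
\[
\Phi(\xi,s)=\sum_v\log T_v(\xi)-\sum_{\{k,\bar k\}}\log(1+\xi_k\cdot\xi_{\bar k})+\log(1+s\xi_o).
\]
At $\xi=0$, $s=0$, its second and third derivatives in $\xi$ are $-A$ and $\tau$.
Its critical point is $\xi=sr+\frac12s^2R\,\tau[r,r,\cdot]+O(s^3)$ with $r:=Re_o$, where $e_o$ is the unit vector.
Hence $(\log\ZB)'=0$ and $(\log\ZB)''=R_{oo}$.

Next, $\zeta$ is expressed in these coordinates.
Let $\mathcal T$ be the BP update.
Since each node function is affine in $\xi_k$,
\[
\nabla_k\Phi=\frac{\mathcal T_{\bar k}}{1+\xi_k\cdot\mathcal T_{\bar k}}-\frac{\xi_{\bar k}}{1+\xi_k\cdot\xi_{\bar k}} .
\]
The map $x\mapsto x/(1+\xi_k\cdot x)$ has Jacobian determinant $(1+\xi_k\cdot x)^{-q}$.
At a fixed point, $\det(I-D\mathcal T)$ does not depend on the coordinates, and it equals $\zeta^{-1}$ because $D\mathcal T=\PP U$ in the coordinates centered there.
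Therefore
\[
\tfrac12\log\zeta=-\tfrac12\log|\det\nabla_\xi^2\Phi|-q\sum_{\{k,\bar k\}}\log(1+\xi_k\cdot\xi_{\bar k}).
\]
Let $\sigma$ be the fourth derivative of $\Phi(\cdot,0)$ at $0$.
Let $\ell:=\tau[\cdot,R]$ be the contraction of two indices of $\tau$ with $R$.
Differentiating,
\begin{align}
(\tfrac12\log\zeta)'&=\tfrac12\ell\cdot r,\label{eq:first}\\
(\tfrac12\log\zeta)''&=\tfrac12\ell^TR\,\tau[r,r,\cdot]+\tfrac12\tr\big(R\,\tau[r]\,R\,\tau[r]\big)+\tfrac12\sigma[r,r,R]-R_{oo}-2q\sum_{\{k,\bar k\}}r_k\cdot r_{\bar k}.\nonumber
\end{align}
The term $-R_{oo}$ comes from $-s^2\xi_o^2/2$ in $\Phi$, and it cancels $(\log\ZB)''$.

The quartic part of $\Phi(\cdot,0)$ is $\sum_v\big(T_v^{(4)}-\frac18(\xi^TU_v\xi)^2\big)+\frac12\sum(\xi_k\cdot\xi_{\bar k})^2$, where $T^{(4)}_v$ is the quartic part of $T_v$.
Call a term \emph{harmless} if it is linear in $r_kr_l^T$ for distinct $k,l\in v$, with a coefficient which is $O(\gamma_v)$ and independent of $o$.
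The contribution of $T_v^{(4)}$ to $\frac12\sigma[r,r,R]$ is harmless.
The other contributions are
\begin{align*}
&-\sum_v\Big[\tfrac12(r^TU_vr)\,\tr(U_vR_{vv})+r^TU_vR_{vv}U_vr\Big]+\sum_kr_k^TR_{\bar k\bar k}r_k\\
&\qquad+2\sum_{\{k,\bar k\}}\Big[(r_k\cdot r_{\bar k})\,\tr R_{\bar kk}+r_k^TR_{\bar kk}r_{\bar k}\Big].
\end{align*}
For $k\in v$, the relations $AR=RA=I$ give
\[
R_{\bar k\bar k}=(U_vR_{vv}U_v)_{kk},\qquad R_{\bar kk}=I+(U_vR_{vv})_{kk}.
\]
By the first relation, the second sum cancels the diagonal blocks of $U_vR_{vv}U_v$ in the first sum, and the rest of the first sum is harmless.
In the last sum, the identity matrix contributes $2q\sum r_k\cdot r_{\bar k}$, which cancels the last term of $(\frac12\log\zeta)''$.
For the remainder, take $k$ at the factor end.
If this end is a leaf, then $U_v=0$.
Otherwise $r_{\bar k}=\sum_{l\ne k}U_{kl}r_l$, so the remainder is harmless.

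Now sum $\ZA''/\ZA=(\log\ZA)''+(\log\ZA)'^2$ over $o$, using $\sum_orr^T=Q$.
One obtains
\[
\Res=\tfrac14\ell^TQ\ell+\tfrac12\ell^TR\,\tau[\cdot,Q]+\tfrac12\sum_{k,l,m}\tau_{klm}\cdot\tau[R_k,R_l,Q_m]+O\Big(\sum_v\gamma_v\gamma^Q_v\Big).
\]
Since $|\ell|^2\le C\sum_v\gamma_v^2$ and $|\tau[\cdot,Q]|^2\le C\sum_v(\gamma_v^Q)^2$, the lemma follows.
\end{proof}

A crude bound is also needed.
Let $\omega_v$ be the sum of $|\Sigma_i|$ over the variables within distance two of $v$.
By \eqref{eq:R0}, $|R_k-R^0_k|\le C\omega_v$ for $k\in v$.
Since the girth is at least six, the rows $R^0_k$ for distinct $k\in v$ are supported on disjoint sets of nodes, none of which contains $v$.
Hence
\begin{equation}\label{eq:crude}
\gamma_v+\gamma^Q_v+\gamma_v^\odot+\Theta_v\le C\omega_v .
\end{equation}

\section{Estimates of the loop terms via switching}
In this section, $6\le L\le c\log N$ and $G$ is uniform on $\mathcal G_L$.
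A large constant $r_0$ is fixed in Step 3 below.
Until then, any dependence on $r_0$ is displayed.
The constant $c$ is taken so small that fewer than $N/(4\Delta)$ edges lie within distance $L+3r_0$ of any edge.

\subsection{Switching at fixed beliefs}
An edge is \emph{regular} if the nodes within distance $r_0$ of it induce a tree.
If more than $N/(4\Delta)$ edges are irregular, all edges are declared irregular.

Let $e=(v,u)$ and $e^*=(v^*,u^*)$ be edges of the same type, with $v$ and $v^*$ on the same side.
The \emph{switching} replaces them by $e_1=(v,u^*)$ and $e_2=(v^*,u)$.
The new graph is denoted by $G'$, and from now on primes refer to $G'$ with the \emph{same} beliefs $b$.
The pair $(e,e^*)$ is \emph{admissible} if both edges are regular and their distance exceeds $L+3r_0$.
Every regular edge has at least $N/(2\Delta)$ admissible partners.

Let $S$ be the set of half-edges of the four nodes, and let $\partial\subset S$ consist of those not on $e$ or $e^*$.
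Put
\[
\mu:=|R_{\partial\partial}|,\qquad D:=A'-A,\qquad L^*:=\max(L-1,r_0).
\]
The matrix $D$ is bounded and supported on $S\times S$.

\begin{lemma}\label{lem:switch}
Let $r_0$ be large, let $G$ be $K$-stable, and let $(e,e^*)$ be admissible.
Then $G'\in\mathcal G_L$, and $e_1,e_2$ are at distance at least $L^*$.
The graph $G'$ is $K'$-stable with $K'$ independent of $r_0$, and $\mu\le Ce^{-cr_0}$.
The densities of $b$ under $\langle\cdot\rangle_{G,t}$ and $\langle\cdot\rangle_{G',t}$ are within a constant factor of each other.
\end{lemma}
\begin{proof}
A path in $G-e-e^*$ between two distinct nodes among the four either closes a cycle with $e$ or $e^*$, or joins $e$ to $e^*$.
This gives the claims on girth and distance.

Apply Lemma~\ref{lem:pin} to the four nodes with $r=r_0$.
No walk of the forest contributes to $R^\circ_{\partial\partial}$, so $\mu\le Ce^{-cr_0}$.
The switched forest is again a forest.
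Hence both $A^\circ$ and $A^\circ+D$ have determinant $\pm1$, and so has $I+R^\circ_{SS}D$.
This matrix has bounded size and bounded entries, so its inverse is bounded.
For large $r_0$, the same is true of $I+R_{SS}D$, and the Woodbury formula bounds $\|R'\|$ for every $b$.

The last claim follows from \eqref{eq:dens} and Lemma~\ref{lem:bd}(b), which also compares the two normalizing constants.
\end{proof}

\begin{lemma}\label{lem:irr}
The expected number of irregular edges is at most $C(r_0)$, and it is zero if $L>2r_0+2$.
\end{lemma}
\begin{proof}
It suffices to count the edges on cycles of length at most $2r_0+2$.
Such an edge can be switched with at least $N/(2\Delta)$ edges of its type at distance more than $L+3r_0$.
The result lies in $\mathcal G_L$, and its two new edges are within distance $2r_0+1$.
Each graph has at most $C(r_0)N$ such pairs of edges, and the switching is reversible.
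Double counting gives the claim.
\end{proof}

Fix $\lambda$ and $t$, let $K$ be as in Lemma~\ref{lem:stable}, and put $\rho:=e^{-cL-t/8}$.
Two averages are used:
\[
\mathcal E[\Psi]:=\E_G\big[\bm 1\{G\text{ is }K\text{-stable}\}\langle\Psi\rangle_{G,t}\big],\qquad
\mathcal A[\Psi]:=\mathcal E\Big[\sum_{k}\operatorname*{avg}_{e^*}\Psi\Big].
\]
In $\mathcal A$, the half-edge $k\in v$ runs over both ends of all regular edges $e=(v,u)$, and $e^*$ is a uniform admissible partner.
The map $(G,e,e^*)\mapsto(G',e_1,e_2)$ is injective.
So by Lemma~\ref{lem:switch}, for $\Psi\ge0$,
\begin{equation}\label{eq:transfer}
\mathcal A[\Psi(G',b,e_1,e_2)]\le\frac CN\,\E_G\Big[\bm 1\{G\text{ is }K'\text{-stable}\}\Big\langle\sum_{\mathrm{dist}(e_1,e_2)\ge L^*}\Psi(G,b,e_1,e_2)\Big\rangle_{G,t}\Big].
\end{equation}

For two edges of a graph, define
\[
\epsilon(e_1,e_2)^2:=\sum_{k,l}\big(|R_{kl}|^2+|Q_{kl}|^2+|R_k\odot R_l|^2+|R_k\odot Q_l|^2\big),
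\]
where $k$ belongs to an end node of one edge and $l$ to an end node of the other.
Apply Lemma~\ref{lem:decay} with $r=\lfloor L^*/3\rfloor$.
The parts of range $r$ alone contribute nothing when the edges are at distance at least $L^*$.
Also $\sum_{k,l}|Y_k\odot\tilde Y_l|^2\le C|Y|^2\|\tilde Y\|^2$ for any matrices $Y,\tilde Y$.
Hence the sum of $\epsilon^2$ over such pairs of edges is at most $CN\nu^2e^{-cL}$.
Write $\epsilon:=\epsilon(e,e^*)$ in $G$ and $\epsilon':=\epsilon(e_1,e_2)$ in $G'$.
By Lemma~\ref{lem:interp} and \eqref{eq:transfer},
\begin{equation}\label{eq:eps}
\mathcal A[\epsilon^2+\epsilon'^2]\le C\rho .
\end{equation}

\subsection{The loop terms are small}
\begin{lemma}\label{lem:loops}
It holds that $\mathcal E\big[\sum_v(\gamma_v^2+(\gamma_v^Q)^2)\big]\le C\rho$ and $\mathcal E\big[\sum_v\Theta_v\big]\le C\sqrt\rho$.
\end{lemma}
\begin{proof}
By \eqref{eq:crude} and Lemmas~\ref{lem:interp} and~\ref{lem:irr}, the nodes incident to irregular edges contribute at most $C(r_0)\rho$ to each sum of loop terms below.
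Let $\Gamma:=\mathcal E[\sum_v\gamma_v^2]$.

\emph{Step 1: rows on $\partial$ hardly change.}
By \eqref{eq:row}, $R_{S\partial}=O(\mu)$.
The resolvent identity is $R=R'+RDR'=R'+R'DR$.
It gives $R'_{S\partial}=O(\mu)$ and, for $l,m\in\partial$,
\begin{equation}\label{eq:pert}
R_l=R'_l+O(\mu)R'_S,\qquad R_{lm}=R'_{lm}+O(\mu^2),\qquad Q_{lm}=Q'_{lm}+O(\mu).
\end{equation}
Here $O(\mu)R'_S$ is a combination of the rows of $R'$ in $S$ with coefficients $O(\mu)$.

Consider the blocks of $R_{\partial\partial}$.
Those within one node $w$ are bounded by $\gamma_w$.
Those between $\{v,u\}$ and $\{v^*,u^*\}$ are bounded by $\epsilon$.
Those between $v$ and $u$, or between $v^*$ and $u^*$, are $O(\epsilon'+\mu^2)$ by \eqref{eq:pert}, because these nodes lie on different new edges.
Since $\mu$ is small, the term $\mu^2$ is absorbed, and
\begin{equation}\label{eq:mu}
\mu\le C(\gamma_v+\gamma_u+\gamma_{v^*}+\gamma_{u^*}+\epsilon+\epsilon'),\qquad \mathcal A[\mu^2]\le C(\Gamma+\rho).
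\end{equation}

\emph{Step 2: off-diagonal blocks.}
Let $k\in v$ be the half-edge of $e$, and let $l\in v$, $l\ne k$.
By \eqref{eq:row}, $R_{kl}$ is a bounded combination of the $R_{ml}$ with $m\in u\cap\partial$.
Hence $|R_{kl}|\le C(\epsilon'+\mu^2)$.
With $\mu\le Ce^{-cr_0}$, \eqref{eq:eps} and \eqref{eq:mu}, this gives
\begin{equation}\label{eq:off}
\mathcal E\Big[\sum_v(\gamma_v^{\off})^2\Big]\le Ce^{-cr_0}\Gamma+C(r_0)\rho .
\end{equation}

\emph{Step 3: diagonal blocks.}
With $B:=\PP U$, one has $R=\PP+B\PP+BRB^T$, so $R_{kk}=(BRB^T)_{kk}$.
Let $3\le r_1\le r_0/3$, and iterate this relation $r_1$ times, separating the off-diagonal blocks at each step.
For $k\in v$ on a regular edge, one obtains
\[
|R_{kk}|\le\sum_l|(B^{r_1})_{kl}|^2\,|R_{ll}|+C(r_1)\sum_{\mathrm{dist}(w,v)\le r_1}\gamma_w^{\off}.
\]
Pin the variables at distance at least $r_0$ from this edge.
Whenever a non-backtracking walk of $r_1$ steps leads from $k$ to $l$, one has $(B^{r_1})_{kl}=R^\circ_{k\bar l}$, and the same holds for every other $k$ leading to this $l$.
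By Lemma~\ref{lem:pin}, the matrix $(|(B^{r_1})_{kl}|^2)$, restricted to regular rows, therefore has row sums at most $Ce^{-cr_1}$ and column sums at most $C$.
By the Schur test, its norm is at most $1/2$ for a suitable constant $r_1$ independent of $r_0$.
Thus
\[
\Gamma\le C\,\mathcal E\Big[\sum_v(\gamma_v^{\off})^2\Big]+C(r_0)\rho .
\]
Now fix $r_0$ so large that the term $\Gamma$ coming from \eqref{eq:off} is absorbed.
Then $\Gamma\le C\rho$ and $\mathcal A[\mu^2]\le C\rho$.

\emph{Step 4: the other one-loop terms.}
For $k,l$ as in Step 2, \eqref{eq:row} and \eqref{eq:pert} give $|Q_{kl}|+|R_k\odot R_l|\le C(\epsilon'+\mu)$.
The row $\bm 1_{\bar k}$ contributes $O(\mu)$ here, since $R_{lS}=O(\mu)$.
Hence
\[
\mathcal E\Big[\sum_v\big((\gamma_v^Q)^2+(\gamma_v^\odot)^2\big)\Big]\le C\rho .
\]
Let $\Lambda_v:=\max_{l,l'\in v}|\tau[R_l,R_{l'},\cdot]|$, where $l=l'$ is allowed.
Since $\tau$ involves only distinct half-edges and $R$ is symmetric,
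\[
\sum_v\Lambda_v^2\le C\sum_w\sum_{m\ne m'\in w}\sum_v|R_{mv}|^2|R_{m'v}|^2\le C\sum_w(\gamma_w^\odot)^2 .
\]
Thus $\mathcal A[\Lambda_v^2]\le C\rho$.

\emph{Step 5: the terms $\Theta_v$.}
Call $\Psi$ \emph{negligible} if $\mathcal A[|\Psi|]\le C\sqrt\rho$.
Products of two of $\mu,\epsilon',\Lambda_v$ are negligible.
Take $l,l'\in v\setminus k$, possibly equal, fix one coordinate of each, and put
\[
n:=\tau[R_l,R_{l'},\cdot],\qquad n':=\tau'[R'_l,R'_{l'},\cdot].
\]
Then $|n|\le\Lambda_v$.
The rows $R_l,R_{l'}$ are $O(\mu)$ on $S$, and $\tau=\tau'$ outside $S$.
Hence $n_S=O(\mu^2)$, and by \eqref{eq:pert},
\begin{equation}\label{eq:n}
n=n'+\tau'[O(\mu)R'_S,R'_{l'},\cdot]+\tau'[R'_l,O(\mu)R'_S,\cdot]+O(\mu^2).
\end{equation}
In particular, $|n'|\le C(\Lambda_v+\mu)$.

Let $m\in u\cap\partial$ and $Y'\in\{R',Q'\}$.
In $G'$, the half-edges $l,l'$ lie at $e_1$ and $m$ lies at $e_2$.
So \eqref{eq:n} gives
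\[
|Y'_mn|\le|Y'_mn'|+C\mu\epsilon'+C\mu^2 .
\]
Up to a bounded number of choices, $n'$ is determined by $(G',b,e_1)$.
The sum of $|Y'_mn'|^2/|n'|^2$ over all half-edges $m$ is bounded (with $0/0:=0$).
Hence \eqref{eq:transfer} gives $\mathcal A[|Y'_mn'|^2/|n'|^2]\le C$.
By the Cauchy--Schwarz inequality, $Y'_mn'$ is negligible, and so is $Y'_mn$.

It follows that $R_mn=R'_mn+O(\mu\Lambda_v)$ is negligible.
By \eqref{eq:row}, so is
\begin{equation}\label{eq:RRR}
R_kn=\tau[R_l,R_{l'},R_k].
\end{equation}

Now let $l\ne l'$.
We claim that $R_xn$ is negligible for every $x\in S$.
The cases $x=k$ and $x\in u\cap\partial$ have been treated.
If $x\in v\setminus k$, one of $l,l',x$ differs from the other two.
Then $R_xn$ is a quantity \eqref{eq:RRR} for the edge of that half-edge, and it is $O(\gamma_v^\odot)=O(\omega_v)$ if that edge is irregular.
The case $x=\bar k$ follows from this case and \eqref{eq:row}.
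If $x$ belongs to $v^*$ or $u^*$, the average of $|R_xn|$ over $e^*$ is at most $C\Lambda_v/\sqrt N$, which is negligible by the Cauchy--Schwarz inequality.
This proves the claim.

Finally, $Rn=R'n+R'D(Rn)_S$ and \eqref{eq:pert} give, for $m\in u\cap\partial$,
\[
Q_mn=R_m\Pi Rn=Q'_mn+O(\mu\Lambda_v)+O(|(Rn)_S|),
\]
which is negligible.
By \eqref{eq:row}, $Q_kn=\bm 1_{\bar k}\Pi Rn+\sum_mU_{\bar km}Q_mn$ is negligible as well.
Since $Q_kn=\tau[R_l,R_{l'},Q_k]$, this is the bound on $\sum_v\Theta_v$.
\end{proof}

\section{Asymptotic exactness on sparse factor graphs}
\subsection{The main theorem}
The preceding lemmas combine as follows.

\begin{theorem}\label{thm:main}
For every $q,\Delta,\kappa$ there are $C,c>0$ with the following property.
Let $6\le L\le c\log N$, let $G$ be uniform on a nonempty ensemble $\mathcal G_L$, and let $h$ be a smoothed field.
Then
\[
\E_G\Big[\bm 1\{G\text{ is }\kappa\text{-convex}\}\,\log\E_h\Big[\frac12\Big(\frac{Z}{\ZA}+\frac{\ZA}{Z}\Big)\Big]\Big]\le Ce^{-cL}
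\]
and
\[
\E_{G,h}\Big[\bm 1\{G\text{ is }\kappa\text{-convex}\}\,\big|\log Z-\log\ZB-\tfrac12\log\zeta\big|\Big]\le Ce^{-cL}.
\]
\end{theorem}
\begin{proof}
A $\kappa$-convex graph is $K$-stable by Lemma~\ref{lem:stable}.
By Lemma~\ref{lem:interp}, the quantity $Y:=\log\E_h\cosh(\log X)\ge0$ is at most the sum over $\lambda=\pm1$ of $\frac12\int_0^\infty\langle|\Res|\rangle_{G,t}\,dt$.
By Lemmas~\ref{lem:cancel} and~\ref{lem:loops}, $\mathcal E[|\Res|]\le Ce^{-cL-t/16}$.
Integration in $t$ gives the first bound.
By Jensen's inequality, $\E_h|\log X|\le\operatorname{arcosh}(e^Y)\le C(Y+\sqrt Y)$, which gives the second.
\end{proof}

Suppose that $G$ is $\kappa$-convex with probability tending to one.
Then $\log(Z/\ZA)$ is bounded in probability for $L=6$.
If $L\to\infty$ with $L\le c\log N$, then $Z/\ZA\to1$ in probability.
The approximation requires one convex minimization and one determinant.

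\subsection{The Ising model}
Let $x_i\in\{\pm1\}$ and $f_{ij}=e^{J_{ij}x_ix_j}$.
In this subsection, the field term is $h_ix_i$, and $H$ is taken with respect to $m_i:=\langle x_i\rangle_{b_i}$.
These are affine changes of the earlier coordinates.
Now $\Sigma_i=1-m_i^2$ and $g_{ij}=1+w_{ij}(x_i-m_i)(x_j-m_j)$ for some $w_{ij}$.
The Bethe correlation coefficient is $u_{ij}=w_{ij}\sqrt{\Sigma_i\Sigma_j}$.
A simple graph of girth $g$ corresponds to a factor graph of girth $2g$.

\begin{example}[Uniqueness regime]
One has $|u_{ij}|\le\tanh|J_{ij}|$ \cite{MT,Wat}.
The contribution of an edge to $\Sigma^{1/2}H\Sigma^{1/2}$ is
\[
\frac1{1-u^2}\begin{pmatrix}u^2&-u\\-u&u^2\end{pmatrix}\succeq-\frac{|u|}{1+|u|}I .
\]
Hence all graphs of maximum degree $d$ are uniformly convex if $(d-1)\max\tanh|J_{ij}|<1$.
For the ferromagnet on regular graphs, this is the entire high-temperature phase.
\hfill\qed
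\end{example}

On random graphs, convexity extends much further.

\begin{corollary}\label{cor:ising}
Let $0<\beta<1/2$, and let $d$ be sufficiently large.
Let $G$ be a uniform $d$-regular graph of girth at least $g\ge3$, and let $h$ be smoothed, with a constant independent of $N$.
Let the couplings be either independent uniform signs times $\beta/\sqrt d$, or all equal to $-\beta/\sqrt d$.
Then $\log(Z/\ZA)$ is bounded in probability for each fixed $g$, and for every $\varepsilon>0$,
\[
\lim_{g\to\infty}\limsup_{N\to\infty}\Pr\big(|\log(Z/\ZA)|>\varepsilon\big)=0 .
\]
\end{corollary}
\begin{proof}
Since $g_{ij}=1+O(|J_{ij}|)$, expanding $4J_{ij}=\sum_{x_i,x_j}x_ix_j\log g_{ij}$ gives
\[
w_{ij}=J_{ij}+2J_{ij}^2m_im_j+O(|J_{ij}|^3)
\]
with an absolute implied constant.
In \eqref{eq:grad}, an edge contributes nonnegative diagonal entries and the off-diagonal entry $-w_{ij}/(1-u_{ij}^2)$.
Use $1/\Sigma_i\ge1+m_i^2$ and $2|m_iz_im_jz_j|\le m_i^2z_i^2+m_j^2z_j^2$.
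For the coupling matrix $\bm J$, one obtains
\[
z^THz\ge\sum_i\big(1+(1-2\beta^2)m_i^2\big)z_i^2-z^T\bm Jz-O(d^{-1/2})|z|^2 .
\]
With probability tending to one, the nontrivial eigenvalues of a random $d$-regular graph have modulus at most $2\sqrt{d-1}+o(1)$ \cite{Fri}.
The same bound holds for all eigenvalues of its random signing \cite{MOP}.
The event that the girth is at least $g$ has probability bounded away from zero \cite{MWW}.
So in both cases $\lambda_{\max}(\bm J)\le2\beta$ with probability tending to one, and then $H\succeq\frac12(1-2\beta)I$ for large $d$.
Apply Theorem~\ref{thm:main} conditionally on the signs.
\end{proof}

In this parametrization, uniqueness ends at $\beta\approx d^{-1/2}$, and the zero-field spin glass transition is at $\beta\approx1$.
The next theorem shows that in this range a large girth does not make the plain Bethe approximation accurate.

\begin{theorem}\label{thm:need}
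Consider the antiferromagnet of Corollary~\ref{cor:ising}, with $d$ sufficiently large and with independent centered Laplace fields of a sufficiently small fixed scale.
For every large $g$, at least one of the two ensembles of girth at least $g$ and of girth at least $g+1$ satisfies
\[
\limsup_{N\to\infty}\Pr\big(|\log Z-\log\ZB|\ge2^g\big)\ge\tfrac13 .
\]
\end{theorem}
\begin{proof}
Fix $g$, and let $N\to\infty$.
In the first ensemble, the number $n$ of cycles of length $g$ is asymptotically Poisson with mean $(d-1)^g/(2g)$.
With probability tending to one, their neighborhoods of any fixed radius are disjoint and contain no other cycle \cite{MWW}.

Switch a random edge of each such cycle with a uniformly random edge, and call the result $G^*$.
The reverse operation is specified by $n$ non-backtracking paths with $g+1$ edges.
The number of such choices is the same in every $d$-regular graph, and in a typical graph all but a vanishing fraction are valid.
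Hence the law of $G^*$ is within $o(1)$ of the second ensemble in total variation.
Both graphs are uniformly convex with probability tending to one.
Use the same field $h$ for both, and let $b$ and $b^*$ be the BP fixed points.

First, the ratio $\zeta(G,b)/\zeta(G^*,b)$ is a determinant of size $O(n)$ in the entries of $R$ at the switched nodes.
By Lemma~\ref{lem:pin} with $r\to\infty$, it can be computed, up to $o(1)$, after pinning all distant variables.
Then $G^*$ has no cycle and $G$ has only the $n$ cycles, so
\begin{equation}\label{eq:ratio}
\log\zeta(G,b)-\log\zeta(G^*,b)=-2\sum_{\mathfrak c}\log(1-u_{\mathfrak c})+o(1),\qquad u_{\mathfrak c}:=\prod_{(i,j)\in\mathfrak c}u_{ij}.
\end{equation}

Second, $\log\zeta(G^*,b)-\log\zeta(G^*,b^*)\to0$ in probability.
Indeed, by \eqref{eq:grad}, $b$ is the fixed point of $G^*$ for a field $h+s$, where $s$ is bounded and supported on $O(n)$ variables next to the switched edges.
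By \eqref{eq:first}, the derivative of $\log\zeta$ along the segment from $h$ to $h+s$ is a bounded combination of the entries of $R\ell$ at the leaves of these variables.
At $h$, the sum $\sum_v\gamma_v^2$ is bounded in probability by Lemma~\ref{lem:loops} with $\lambda=t=0$.
Along the segment, $m$ moves by $O(|s|)$ by convexity.
Since $U$ is a local Lipschitz function of $m$, the matrix $R$ moves by $O(|s|)$ in the Frobenius norm.
So $|\ell|$ stays bounded in probability.
Within any fixed distance $r$ of the support of $s$, the vector $\ell$ is $o(1)$ by Lemma~\ref{lem:pin}, because neighborhoods of growing radius are trees.
The rest of $\ell$ contributes $O(e^{-cr}|s||\ell|)$ by Lemma~\ref{lem:decay}.
This proves the assertion.

It remains to bound the sum in \eqref{eq:ratio} from below.
All $u_{\mathfrak c}$ have the sign $(-1)^g$.
With $m_i=\tanh\theta_i$ and $J=\beta/\sqrt d$, one has
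\[
|u_{\mathfrak c}|\ge(J/2)^g\exp\Big\{-2\sum_{i\in\mathfrak c}|\theta_i|\Big\}.
\]
By symmetry, $\E_h\theta_i=0$.
The Jacobian $\partial\theta/\partial h=I+(\Sigma^{-1}-H)H^{-1}$ has norm bounded in terms of $d$ and $\beta$.
So the Poincar\'e inequality for product Laplace measures \cite{BL} gives $\E_h|\theta_i|\le1/100$ if the scale is small.
By Markov's inequality, used twice, with probability at least $0.96$ at least half of the cycles have $2\sum_{i\in\mathfrak c}|\theta_i|\le g$.
If $(d-1)J\ge20$ and $g$ is large, then with probability at least $0.9$,
\[
\sum_{\mathfrak c}|u_{\mathfrak c}|\ge\frac{(d-1)^g}{8g}\Big(\frac J{2e}\Big)^g\ge2^{g+4}.
\]
Hence $|\log\zeta|\ge2^{g+2}$ with probability at least $0.45-o(1)$ in one of the two ensembles.
Corollary~\ref{cor:ising} completes the proof.
\end{proof}

\begin{remark}
The smoothing of the fields is used to perform a switching without changing any belief.
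The proof therefore does not cover deterministic, bounded or Gaussian fields unless the noise is added, and the constants deteriorate as the noise vanishes.
Hard constraints and unbounded degrees are also not covered.
\end{remark}

Convexity is assumed for all beliefs, although the interpolation visits only typical ones.
A local version of the argument might extend Corollary~\ref{cor:ising} from $\beta<1/2$ to the spin glass transition; this is not proved here.
For bounded girth, an error of order one is to be expected, since on a single cycle with binary variables $Z/\ZA=1-u_{\mathfrak c}^2$.
Theorem~\ref{thm:main} bounds this error but does not identify its limit law.

\end{document}
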